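# Permutation tables, Euclidean embeddability, and Huygens' principles: an elementary proof of Bavaud's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product dissimilarity between the rows of a contingency table is built from two normalized non-decreasing functions $g$ and $h$. Bavaud determined which product dissimilarities are Euclidean on every table, and which obey Huygens' weak principle on every table. Only the chi-square dissimilarity does both, and it alone obeys the strong principle. We give a short, self-contained proof, with no continuity assumption. Every necessary condition is read off one family of tables, formed by the permutations of a list of numbers, and Schoenberg's criterion is replaced by the Cauchy–Schwarz inequality for two vectors. For non-differentiable functions, the original condition $g=h$ must be understood up to a rescaling which does not change the dissimilarity.

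## 1 Introduction and notations

A *table* is a finite array $(n_{jk})_{j\in J,k\in K}$ of non-negative numbers with positive row sums $n_{j\bullet}$, positive column sums $n_{\bullet k}$ and total $n$. (Integer counts are treated in section 3.c.) Rows and columns carry the weights $\rho^*_j:=n_{j\bullet}/n$ and $\rho_k:=n_{\bullet k}/n$.

**Definition 1** The *quotients* of a table are the numbers $q_{jk}:=n\,n_{jk}/(n_{j\bullet}n_{\bullet k})$. They satisfy

$$\sum_j\rho^*_j\,q_{jk}=1,\qquad\qquad \sum_k\rho_k\,q_{jk}=1. \tag{1}$$

We fix $Q=[0,\infty)$, or $Q=(0,\infty)$ if functions such as the logarithm are to be allowed, and consider the tables whose quotients lie in $Q$. A *profile* is a vector $a\in Q^K$ with $\sum_k\rho_ka_k=1$. Row $j$ is identified with its profile $q_j:=(q_{jk})_{k\in K}$. By (1), the average profile is $o:=(1,\dots,1)$.

The chi-square dissimilarity $D^\chi_{ab}:=\sum_k\rho_k(a_k-b_k)^2$ is a squared Euclidean distance and obeys both of Huygens' principles (definition 3). The main theorem of Bavaud (2002, theorem 3) says which of these properties survive in the class of product dissimilarities (definition 2). We know of no proof other than the original one, which expands the relevant sums and appeals to the criterion of Schoenberg (1935).

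Related characterizations exist in other settings. Bouyssou, Marchant and Pirlot (2022) axiomatize the chi-square discrepancy from a reference distribution. Heskes (2025) determines the losses admitting a bias-variance decomposition, an analogue of the strong principle, among continuous non-negative losses vanishing exactly on the diagonal. None of these results is used below.

The difficulty in Bavaud's theorem lies in the necessary conditions. Each hypothesis bears on a sum over all the columns, and (1) forbids varying one column alone. We avoid having to separate the columns by choosing tables on which *all the contributing columns contribute equally*.

## 2 Main results

**Definition 2** A function $\varphi:Q\to\mathbb R$ is **admissible** if it is non-decreasing, $\varphi(1)=1$, and, in case it is differentiable on $Q$, $\varphi'(1)=1$. Two admissible functions $g,h$ define the **product dissimilarity**

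$$D_{ab}:=\sum_k\rho_k\,\bigl(g(a_k)-g(b_k)\bigr)\bigl(h(a_k)-h(b_k)\bigr).$$

It is an **$f$-dissimilarity** if it can be defined by an admissible pair $(f,f)$. It is a **$g$-dissimilarity** if it can be defined by an admissible pair containing the identity function.

**Definition 3** $D$ is **Euclidean embeddable** if, for every table, there are points $X_j$ of a Euclidean space with $D_{jj'}=\|X_j-X_{j'}\|^2$ for all rows $j,j'$. It obeys Huygens' **strong**, respectively **weak**, principle if, for every table,

$$\sum_j\rho^*_jD_{ja}=\sum_j\rho^*_jD_{jo}+D_{ao}\ \text{ for all profiles } a,\qquad\text{respectively}\qquad \sum_{jj'}\rho^*_j\rho^*_{j'}D_{jj'}=2\sum_j\rho^*_jD_{jo}.$$

**Definition 4** A list $L=(x_1,\dots,x_m)$ of $m\ge1$ elements of $Q$ is **balanced** if its mean is $1$. Its **permutation table** $T(L)$ has one row

$$(x_{\sigma(1)},\dots,x_{\sigma(m)},1)$$

for each permutation $\sigma$ of $\{1,\dots,m\}$. For a function $w$ on $Q$, we put $w[L]:=\sum_iw(x_i)$.

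**Remark 1** Every row and every column of $T(L)$ has mean $1$. Hence the weights are uniform, and the quotients are the entries themselves. Moreover, any list, say of length $r$ and sum $s$, can be *completed* to a balanced one: append $N:=\lfloor s\rfloor+1$ copies of the positive number $(r+N-s)/N$.

**Lemma 1.** *Let $\varphi$ be admissible and $w:=\varphi-1$. If $w[L]=0$ for every balanced list $L$, then $\varphi$ is the identity.*

**Proof:** Let $x<y$ in $Q$ have midpoint $z$. The lists $(x,y)$ and $(z,z)$ are completed by the same entries, so $w(x)+w(y)=2w(z)$. By repeated bisection, $w$ agrees with its chord over $[x,y]$ on a dense subset, and by monotonicity on the whole interval. Thus $\varphi$ is affine, and $\varphi(1)=\varphi'(1)=1$ makes it the identity. □

**Theorem 1** (Bavaud). *Let $D$ be the product dissimilarity defined by admissible functions $g$ and $h$.*

1. *$D$ is Euclidean embeddable iff it is an $f$-dissimilarity, iff $h-1=c\,(g-1)$ for some constant $c>0$. When $g$ or $h$ is differentiable, the last condition amounts to $g=h$.*
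2. *$D$ obeys the weak principle iff it is a $g$-dissimilarity, iff $g$ or $h$ is the identity.*
3. *$D$ is Euclidean embeddable and obeys the weak principle iff it obeys the strong principle, iff $g$ and $h$ are both the identity, iff $D=D^\chi$.*

**Proof:** Put $u:=g-1$ and $v:=h-1$, acting on profiles coordinatewise. Both vanish at $1$, and neither vanishes identically, since constants are not admissible. With $\langle\alpha,\beta\rangle:=\sum_k\rho_k\alpha_k\beta_k$, expanding the product gives

$$D_{ab}=D_{ao}+D_{bo}-\langle u(a),v(b)\rangle-\langle u(b),v(a)\rangle. \tag{2}$$

Let $\bar u:=\sum_j\rho^*_ju(q_j)$ and $\bar v:=\sum_j\rho^*_jv(q_j)$. Averaging (2) over the rows, in one argument and then in both, turns the two principles into

$$\text{strong: }\ \langle\bar u,v(a)\rangle+\langle u(a),\bar v\rangle=0,\qquad\qquad\text{weak: }\ \langle\bar u,\bar v\rangle=0. \tag{3}$$

*Sufficiency.* An $f$-dissimilarity is embedded by the coordinates $\sqrt{\rho_k}\,f(q_{jk})$. By (1), $\bar u=0$ if $g$ is the identity, and $\bar v=0$ if $h$ is. So (3) shows that $g$-dissimilarities obey the weak principle and that $D^\chi$ obeys the strong one.

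*Necessity for embeddability.* Given $x,y\in Q$, complete $(x,y,1)$ to a balanced list $L$ of length $m$, and embed the rows of $T(L)$. For $t\in\{x,y\}$, choose a row $a_t$ beginning with $(t,1)$. Let $b_t$ be the row obtained by exchanging these two entries, and put $e_t:=X_{a_t}-X_{b_t}$. Then

$$u(a_t)-u(b_t)=u(t)\,(1,-1,0,\dots,0),$$

and likewise for $v$. Using (2), we get for $s,t\in\{x,y\}$

$$\begin{aligned}2\,e_s\cdot e_t&=D_{a_sb_t}+D_{b_sa_t}-D_{a_sa_t}-D_{b_sb_t}\\&=\langle u(a_s)-u(b_s),\,v(a_t)-v(b_t)\rangle+\langle u(a_t)-u(b_t),\,v(a_s)-v(b_s)\rangle\\&=\tfrac{2}{m+1}\bigl(u(s)v(t)+u(t)v(s)\bigr).\end{aligned}$$

The Cauchy–Schwarz inequality therefore reads

$$0\le\|e_x\|^2\|e_y\|^2-(e_x\cdot e_y)^2=-\left(\frac{u(x)v(y)-u(y)v(x)}{m+1}\right)^2. \tag{4}$$

So $u(x)v(y)=u(y)v(x)$ for all $x,y\in Q$. Fixing $y$ with $u(y)\ne0$ gives $v=cu$, and $c>0$ because both functions are non-decreasing and non-constant. If either is differentiable, both are, and the normalization forces $c=1$. In all cases $f:=1+\sqrt c\,u$ is admissible, and the pair $(f,f)$ defines $D$. This proves the first point.

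*Necessity for the weak principle.* On $T(L)$, with $L$ of length $m$,

$$\bar u=\frac{u[L]}{m}\,(1,\dots,1,0),\qquad\qquad\bar v=\frac{v[L]}{m}\,(1,\dots,1,0). \tag{5}$$

Hence (3) gives $u[L]\,v[L]=0$ for every balanced $L$. Suppose that $u[L]\neq0$ and $v[L']\ne0$ for two balanced lists. Then $v[L]=u[L']=0$, so both sums are non-zero on the concatenation of $L$ and $L'$. This is impossible, as the concatenation is balanced. Thus one of $u,v$ sums to zero on every balanced list, and lemma 1 proves the second point.

*Necessity in the third point.* If $D$ is embeddable and obeys the weak principle, one of $g,h$ is the identity by the second point, and then $g=h$ by the first.

Finally, assume the strong principle. Averaging it over $a=q_{j'}$ gives the weak one, so by symmetry we may take $h$ to be the identity, whence $\bar v=0$. On $T(L)$, choose $a=(\frac32,1,\dots,1,\frac12)$. By (3) and (5),

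$$0=\langle\bar u,v(a)\rangle=\frac{u[L]}{2m(m+1)}.$$

By lemma 1, $g$ is the identity too. □

## 3 Examples and comments

**a) Comparison with the original proof.** The expansion (2), the form (3) of the weak principle and the sufficiency arguments are those of Bavaud (2002). For necessity, that paper passes through Schoenberg's criterion. It then states, without derivation, that

- a certain matrix of products is positive semi-definite for all profiles only if $g=h$;
- the sum $\sum_k\rho_k\bar u_k\bar v_k$ vanishes for all tables only if one of the two factors always vanishes;
- the condition expressing the strong principle forces the remaining function to be the identity.

The printed argument occupies fewer lines than ours, but these three steps carry the content of the theorem. Permutation tables reduce the first to the $2\times2$ determinant (4), the second to the single product $u[L]\,v[L]$, and the third to the single number $u[L]$. Neither Schoenberg's criterion nor the products matrices are needed.

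The other tools are classical. Lemma 1 is the usual solution of Jensen's functional equation for monotone functions (see Aczél 1966); a version with arbitrary weights appears in Chodrow (2025). The concatenation step is the familiar proof that a group is not the union of two proper subgroups.

**b) The constant $c$.** It equals $1$ whenever $g'(1)=h'(1)=1$, but it cannot be dropped in general. Let $g$ be the indicator function of $[1,\infty)$ and $h:=4g-3$. Both are admissible and $g\neq h$, yet $D$ is the $f$-dissimilarity with $f=2g-1$. The original condition "$D$ is an $f$-dissimilarity" is therefore exact as it stands. Its variant "$g=h$" holds after the rescaling $(u,v)\mapsto(\sqrt c\,u,\,v/\sqrt c)$, which leaves $D$ unchanged.

**c) Integer counts.** Suppose the properties of definition 3 are required only for tables of integers. The completion of a rational list is rational, and a suitable multiple of its permutation table has integer entries and the same quotients. Lemma 1 needs only rational lists, because intervals with rational endpoints exhaust $Q$. Hence both Huygens characterizations are unchanged.

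The argument for embeddability gives $v=cu$ at the rational points of $Q$, which are the only quotients that now occur. So $D$ is again an $f$-dissimilarity on these tables. If one of $g,h$ is continuous, the monotonicity of the other extends $v=cu$ to all of $Q$. In particular, the conclusion $g=h$ in the differentiable case and the third point are unchanged as well.

**d) One table for the usual families.** For $L=(\frac12,1,\frac32)$, doubling $T(L)$ gives the counts

$$\begin{pmatrix}1&2&3&2\\2&1&3&2\\3&2&1&2\\2&3&1&2\\1&3&2&2\\3&1&2&2\end{pmatrix}.$$

Let $\varphi$ be admissible and either strictly convex or strictly concave, so that $\delta:=\varphi(\frac12)+\varphi(\frac32)-2\ne0$. On this table:

1. The $g$-dissimilarity with $g=\varphi$ is not Euclidean, since $u(x)v(y)-u(y)v(x)=\delta/2$ for $x=\frac12$, $y=\frac32$, contradicting (4). It also violates the strong principle, since $u[L]=\delta$.
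2. The $f$-dissimilarity with $f=\varphi$ violates the weak principle, since $u[L]\,v[L]=\delta^2$.

This applies on $Q=(0,\infty)$ to $\varphi(q)=1+(q^s-1)/s$ for $s\neq0,1$, and to $\varphi(q)=1+\ln q$. It thus covers the ratio, logarithmic and Hellinger dissimilarities.

## 4 Conclusion

For a product dissimilarity, each of the three properties holds on all tables as soon as it holds on permutation tables. There, an exchange of two entries decides embeddability, the column averages decide the weak principle, and one supplementary profile then decides the strong principle. Beyond the expansion of a product, Bavaud's theorem requires only the Cauchy–Schwarz inequality and the fact that a monotone function preserving midpoints is affine.
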